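# An Elementary Proof of the Oracle Inequality and Strong Consistency for Tree-Structured Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silva and Narayanan proved that a complexity-regularized tree-structured partition (TSP) gives a mutual information estimate that satisfies an oracle inequality and is density-free strongly consistent. We give a short, self-contained proof of both statements, for the same estimator and the same penalty. The only probability estimate is a binomial tail bound applied on a fixed grid. It controls the estimation error of all pruned trees at once, whatever their size. The approximation error is handled by adding up the side lengths of the cells and using lower semicontinuity of the divergence. The same argument recovers their concentration inequality, in a sharper form, and their rate $O(e^{-n^{1/3}+\log\log n})$ under independence.

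**Index Terms**

Mutual information, tree-structured partitions, complexity regularization, oracle inequality, strong consistency, lower semicontinuity.

## I. Introduction

Consider a random vector $Z=(X,Y)$ in $\mathbb R^p\times\mathbb R^q=\mathbb R^d$. Write $P$ for its distribution and $Q=P_X\times P_Y$ for the product of its two marginals. The mutual information (MI) of the pair is

$$I(X;Y)=D(P\|Q)=\int\log\frac{dP}{dQ}\,dP, \tag{1}$$

with the value $+\infty$ if $P$ is not absolutely continuous with respect to $Q$. Logarithms are natural throughout.

A histogram-based estimate of (1) replaces $P$ and $Q$ by their empirical versions on a finite partition. Darbellay and Vajda [2] proposed growing this partition from the data as a tree, and Silva and Narayanan [3] found conditions under which data-dependent partitions give strongly consistent estimates. In [1], the latter authors added a pruning stage with a complexity penalty. Their main result is that the pruned tree nearly attains the best balance between estimation and approximation errors [1, Th. 2] and is strongly consistent for every density [1, Th. 3].

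The proof in [1], the only one we know of, has several layers. The estimation error is bounded for each tree size using both the Vapnik–Chervonenkis inequality [4] and the partition inequality of Lugosi and Nobel [5]. Consistency then takes three more lemmas. One of them imports an approximation theorem from [3] and a shrinking-cell lemma from Silva's thesis [6], which adapts [7, Th. 20.2]. The later work of Gonzalez *et al.* [8] on independence testing takes its concentration bound from [1].

### A. Outline of the Argument

Two observations make these layers unnecessary.

The first is that every cell has empirical mass at least a prescribed $b_n$. A uniform bound on $|\sqrt{P_n}-\sqrt P|$ over rectangles therefore bounds the *relative* error of every probability in the estimate. Relative errors are averaged over the cells instead of being added. No partitions need to be counted, and no union bound over tree sizes is needed.

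The second is that the empirical MI is exactly the divergence between two measures that converge weakly to $P$ and $Q$. For this it suffices that the cells be small on average under the *empirical* measure, which is a deterministic property of median splits. Lower semicontinuity then bounds the estimate from below, and the oracle inequality bounds it from above.

The individual tools are known, and our contribution is their combination. The square-root binomial bound is due to Okamoto [9]. Bracketing rectangles by a grid is standard; a recent use for relative deviations is [10, App. B.5.2]. The side-length computation is familiar for $k$-d trees; see Verma *et al.* [11, Prop. 6] and, closest to ours, Bazzani and Dasgupta [12, Th. 8]. Histograms relative to a reference probability appear in Barron *et al.* [13], and lower semicontinuity of the divergence in Posner [14]. We prove each of these facts in the form in which we use it.

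Section II recalls the estimator. Sections III–VI prove Theorems 1–4, each of which implies the theorem with the same number in [1]. Section VII contains final comments.

## II. The Penalized Tree-Structured Estimate

Let $Z_1,Z_2,\dots$ be i.i.d. with distribution $P$, and let $n\ge2$. Let $P_n$ be the empirical measure of $Z_1,\dots,Z_n$, and $Q_n$ the product of its $X$- and $Y$-marginals. A *rectangle* is a product of $d$ intervals of any type, bounded or not. For a rectangle $A=A_1\times A_2\subset\mathbb R^p\times\mathbb R^q$, put $A'=A_1\times\mathbb R^q$ and $A''=\mathbb R^p\times A_2$. These are rectangles containing $A$, and

$$Q(A)=P(A')P(A'')\ge P(A)^2,\qquad Q_n(A)=P_n(A')P_n(A'')\ge P_n(A)^2. \tag{2}$$

### A. Growing by Median Splits

Fix an integer $1\le k_n<n$ and set $b_n=k_n/n$. The root cell is $\mathbb R^d$. A cell containing $N\ge 2k_n$ sample points is cut at their median in one coordinate, into cells with $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$ points. The coordinate cycles through $1,\dots,d$ with the depth. Cells with fewer than $2k_n$ points are leaves.

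Call the resulting tree $T^{full}$. We write $T\ll T^{full}$ if $T$ is a pruned version of it, $\pi_T$ for the partition formed by the leaves of $T$, and $|T|$ for their number. For every such $T$,

$$\text{each }A\in\pi_T\text{ is a rectangle with }P_n(A)\ge b_n,\quad\text{and hence }|T|\le1/b_n. \tag{3}$$

If the coordinates of $Z$ have no atoms, there are almost surely no ties. Theorems 1 and 2 use only (3), so they hold for every $P$ under any treatment of ties that preserves (3).

### B. Pruning

The empirical and true informations of a tree are

$$\hat I_n(T)=\sum_{A\in\pi_T}P_n(A)\log\frac{P_n(A)}{Q_n(A)},\qquad I(T)=\sum_{A\in\pi_T}P(A)\log\frac{P(A)}{Q(A)}.$$

By Jensen's inequality, both are nonnegative and $I(T)\le I(X;Y)$. Given $\delta_n\in(0,1]$, the penalty of [1, Eq. (23)] is

$$\phi_n(k)=\frac{12}{b_n}\sqrt{\frac8n\Big(\log\frac{8}{\delta_nb_n}+k\,c_n\Big)},\qquad c_n=(d+1)\log2+d\log n. \tag{4}$$

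The selected tree $\hat T^n$ is any maximizer, over $T\ll T^{full}$, of

$$\tilde I_n(T)=\hat I_n(T)-\phi_n(|T|).$$

For the asymptotic results we assume

$$b_n\approx n^{-l}\ \text{ for some } l\in(0,1/3),\qquad \log(1/\delta_n)=O(n^{1/3}), \tag{5}$$

where $\approx$ means that the ratio has a positive finite limit. These conditions follow from those of [1]. (The penalty displayed in [1, Sec. V-A] has an extra $\log n$ under the root. This amounts to replacing $\delta_n$ by $\delta_n/n$, so it is also covered.) Under (5) we have $c_n/b_n=o(n^{1/3})$. The largest penalty therefore satisfies, with a nonrandom constant $C$,

$$\phi_n^*\equiv\phi_n(|T^{full}|)\le C\,n^{-1/3}/b_n\longrightarrow0. \tag{6}$$

## III. Concentration for All Pruned Trees

Let $\Delta_n=\max_{T\ll T^{full}}|\hat I_n(T)-I(T)|$ and $L_n=\log(1/b_n)$.

**THEOREM 1:** For every $P$, every $n\ge2$ and every $\epsilon>0$,

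$$\mathbb P(\Delta_n>\epsilon)\le(2n)^{2d}\exp\Big\{-\frac{nb_n\epsilon^2}{36(L_n+3)^2}\Big\}\le(2n)^{2d}\exp\Big\{-\frac{nb_n^2\epsilon^2}{324}\Big\}. \tag{7}$$

A probability is at most its square root, and $2n\le(n+1)^2$. So (7) also gives the bound $(n+1)^{2d}e^{-nb_n^2\epsilon^2/648}$. This is smaller than the single term $2(n+1)^{2d}e^{-nb_n^2\epsilon^2/1152}$ of the bound in [1, Th. 1].

### A. Proof of Theorem 1

Define

$$H_n=\sup_{B\text{ rectangle}}\big|\sqrt{P_n(B)}-\sqrt{P(B)}\big|.$$

We bound $H_n$ in probability, and then bound $\Delta_n$ deterministically in terms of $H_n$.

**LEMMA 1:** For every $t>0$, $\ \mathbb P(H_n>2t)\le(2n)^{2d}e^{-nt^2}$.

*Proof:* First fix a set $B$ with $\theta=P(B)>0$. For $s>0$,

$$\mathbb E\,s^{nP_n(B)}=(1+\theta(s-1))^n\le e^{n\theta(s-1)}.$$

Consider the event $P_n(B)\ge s^2\theta$ if $s>1$, and the event $P_n(B)\le s^2\theta$ if $s<1$. By Markov's inequality and $\log s\ge1-1/s$, its probability is at most

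$$e^{n\theta(s-1-s^2\log s)}\le e^{-n\theta(s-1)^2}.$$

Taking $s=1\pm t/\sqrt\theta$ gives

$$\mathbb P\big(|\sqrt{P_n(B)}-\sqrt{P(B)}|>t\big)\le2e^{-nt^2}. \tag{8}$$

Here the downward deviation is impossible if $t\ge\sqrt\theta$, and (8) is trivial if $\theta=0$.

We may assume $t^2\ge2d/n$, since otherwise the claimed bound exceeds one. Cut each axis at the quantiles of orders $1/n,\dots,(n-1)/n$ of the corresponding marginal of $P$. This gives at most $2n-1$ pieces: the cut points themselves, and open intervals of marginal probability at most $1/n$. A *grid rectangle* is one whose sides are unions of consecutive pieces. There are at most $(2n^2)^d$ nonempty ones. By (8), outside an event of probability at most $2(2n^2)^de^{-nt^2}\le(2n)^{2d}e^{-nt^2}$, all of them satisfy $|\sqrt{P_n}-\sqrt P|\le t$.

Round the sides of any rectangle $B$ inward and outward to obtain grid rectangles $B^-\subset B\subset B^+$, with $B^-$ possibly empty. On each axis they differ by at most two of the open intervals. Thus $P(B^+)-P(B^-)\le2d/n\le t^2$, and so $\sqrt{P(B^\pm)}$ is within $t$ of $\sqrt{P(B)}$. Outside the exceptional event,

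$$\sqrt{P(B)}-2t\le\sqrt{P_n(B^-)}\le\sqrt{P_n(B)}\le\sqrt{P_n(B^+)}\le\sqrt{P(B)}+2t.\qquad\square$$

**LEMMA 2:** $\ \Delta_n\le3(L_n+3)\,H_n/\sqrt{b_n}$.

*Proof:* Fix $T\ll T^{full}$ and put $\eta=H_n/\sqrt{b_n}$. By (2), $\hat I_n(T)$ and $I(T)$ are at most the entropies of $\pi_T$ under $P_n$ and $P$, respectively. Both therefore lie in $[0,\log|T|]\subset[0,L_n]$, which settles the case $\eta>1/3$.

Suppose $\eta\le1/3$. Let $A\in\pi_T$ and $B\in\{A,A',A''\}$. Since $P_n(B)\ge b_n$, the ratio $r=P(B)/P_n(B)$ satisfies $|\sqrt r-1|\le\eta$. Hence

$$|r-1|\le\eta(2+\eta)\le3\eta,\qquad|\log r|\le\frac{2\eta}{1-\eta}\le3\eta. \tag{9}$$

Now write

$$\hat I_n(T)-I(T)=\sum_{A\in\pi_T}\big(P_n(A)-P(A)\big)\log\frac{P_n(A)}{Q_n(A)}+\sum_{A\in\pi_T}P(A)\log\Big(\frac{P_n(A)}{P(A)}\cdot\frac{P(A')}{P_n(A')}\cdot\frac{P(A'')}{P_n(A'')}\Big).$$

In the first sum, $|P_n(A)-P(A)|\le3\eta P_n(A)$ by (9), and the logarithm lies in $[-L_n,L_n]$ by (2) and (3). In the second sum, the logarithm has absolute value at most $9\eta$ by (9). The total is at most $3\eta L_n+9\eta$ in absolute value. $\square$

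*Proof of Theorem 1:* Combine Lemma 2 with Lemma 1 at $t=\epsilon\sqrt{b_n}/(6(L_n+3))$. The second inequality in (7) follows from $L_n+3\le2(b_n^{-1/2}-1)+3\le3b_n^{-1/2}$. $\square$

## IV. The Oracle Inequality

Denote the oracle error by

$$R_n=\min_{T\ll T^{full}}\big\{I(X;Y)-I(T)+2\phi_n(|T|)\big\}.$$

**THEOREM 2:** For every $P$ and every $n\ge2$, with probability at least $1-\delta_n/n^2$,

$$0\le I(X;Y)-\tilde I_n(\hat T^n)\le R_n \tag{10}$$

and

$$-\phi_n^*\le I(X;Y)-\hat I_n(\hat T^n)\le R_n-\phi_n(1). \tag{11}$$

These are inequalities (27)–(29) of [1]. Here they hold without a lower threshold on the sample size and without (5). The failure probabilities are also summable, which shortens the proof of consistency.

### A. Proof of Theorem 2

By (4),

$$\frac{nb_n^2\phi_n(1)^2}{324}=\frac{1152}{324}\log\frac{16(2n)^d}{\delta_nb_n}\ge3\log\frac{(2n)^d}{\delta_n}.$$

Since $d\ge2$, Theorem 1 gives $\mathbb P(\Delta_n>\phi_n(1))\le\delta_n^3(2n)^{-d}\le\delta_n/n^2$.

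What remains is the usual comparison for a penalized criterion, as in [1]. If $\Delta_n\le\phi_n(1)$, then, because $\phi_n$ is increasing, every $T\ll T^{full}$ satisfies

$$I(T)-2\phi_n(|T|)\le\tilde I_n(T)\le I(T)\le I(X;Y).$$

Maximizing over $T$ gives (10). Subtracting $\phi_n(|\hat T^n|)\in[\phi_n(1),\phi_n^*]$ gives (11). $\square$

## V. Strong Consistency

**THEOREM 3:** Suppose that the $d$ coordinates of $Z$ have no atoms, as is the case when $P$ has a density. Under (5), almost surely,

$$\lim_{n\to\infty}\hat I_n(\hat T^n)=\lim_{n\to\infty}\tilde I_n(\hat T^n)=I(X;Y).$$

The value $I(X;Y)=\infty$ is allowed.

Theorem 2 supplies the upper bound. For the lower bound, fix an increasing homeomorphism $h:\mathbb R\to(0,1)$. We measure diameters in the metric $\rho(z,w)=\sum_j|h(z_j)-h(w_j)|$, which induces the usual topology on $\mathbb R^d$. Each axis then has length one, and the diameter of a rectangle is the sum of its side lengths.

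**LEMMA 3:** For every sample without ties in any coordinate,

$$\sum_{A\in\pi_{T^{full}}}P_n(A)\operatorname{diam}(A)\le4d\,b_n^{1/d}.$$

*Proof:* Let $m$ be the largest integer with $2^{dm}\le1/b_n$. A cell at depth $r$ contains $\lfloor n/2^r\rfloor$ or $\lceil n/2^r\rceil$ points. So every cell at depth less than $dm$ is split, and every cell at depth $dm$ has empirical mass at most $2\cdot2^{-dm}$.

Add up the $j$th side lengths of all cells at a given depth. The total is one at the root. It is unchanged by a level that cuts coordinate $j$, and doubled by any other level. At depth $dm$ it is therefore $2^{(d-1)m}$. Consequently, the $P_n$-average diameter at that depth is at most

$$2\cdot2^{-dm}\cdot d\,2^{(d-1)m}=2d\,2^{-m}\le4d\,b_n^{1/d}.$$

Further splits cannot increase this average. $\square$

**LEMMA 4:** If the coordinates of $Z$ have no atoms and $b_n\to0$, then almost surely

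$$\liminf_{n\to\infty}\hat I_n(T^{full})\ge I(X;Y).$$

*Proof:* Spread the empirical mass of each leaf according to $Q_n$:

$$\mu_n=\sum_{A\in\pi_{T^{full}}}P_n(A)\,Q_n(\,\cdot\mid A).$$

Then $d\mu_n/dQ_n=P_n(A)/Q_n(A)$ on each leaf $A$, so $\hat I_n(T^{full})=D(\mu_n\|Q_n)$.

By Lemma 1 and the Borel–Cantelli lemma, $H_n\to0$ almost surely. The distribution functions of $P_n$ and $Q_n$ then converge to those of $P$ and $Q$, so $P_n\to P$ and $Q_n\to Q$ weakly. The measures $\mu_n$ and $P_n$ give the same mass to each leaf. Hence, for every $f$ that is 1-Lipschitz in $\rho$, Lemma 3 gives

$$\Big|\int f\,d\mu_n-\int f\,dP_n\Big|\le4d\,b_n^{1/d}\to0.$$

Thus $\mu_n\to P$ weakly as well. The divergence is jointly lower semicontinuous under weak convergence (see the Appendix), so $\liminf D(\mu_n\|Q_n)\ge D(P\|Q)$. $\square$

*Proof of Theorem 3:* Almost surely, for all large $n$,

$$\hat I_n(T^{full})-\phi_n^*\le\tilde I_n(\hat T^n)\le I(X;Y).$$

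The left inequality holds by the definition of $\hat T^n$, and the right one by Theorem 2 and the Borel–Cantelli lemma. Lemma 4 and (6) now give $\tilde I_n(\hat T^n)\to I(X;Y)$. Finally, $0\le\hat I_n(\hat T^n)-\tilde I_n(\hat T^n)\le\phi_n^*\to0$. $\square$

## VI. The Independent Case

**THEOREM 4:** Under the assumptions of Theorem 3, if $X$ and $Y$ are independent, then $\mathbb P(|\hat T^n|>1)\le e^{-n^{1/3}}$ for all large $n$, and

$$\mathbb E\,\hat I_n(\hat T^n)=O\big(e^{-n^{1/3}+\log\log n}\big).$$

The proof in [1] takes $1/\delta_n\approx e^{n^{1/3}}$ and resets $\phi_n(1)$ to zero. We need neither step, and the conclusion remains true after that reset, which only favors the one-leaf tree.

By the Borel–Cantelli lemma, almost surely the estimate is exactly zero for all large $n$. This contains [1, Cor. 3]. The eventual collapse to one leaf was conjectured in [1] and established in [8].

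### A. Proof of Theorem 4

By Lemma 1, the event $H_n\le4n^{-1/3}$ fails with probability at most $(2n)^{2d}e^{-4n^{1/3}}$, which is below $e^{-n^{1/3}}$ for large $n$. Work on this event, with $n$ large enough that $12n^{-1/3}\le\sqrt{b_n}/2$.

Let $T\ll T^{full}$ have $k\ge2$ leaves. For $A\in\pi_T$, put $u_A=\sqrt{P_n(A)}$ and $v_A=\sqrt{Q_n(A)}$. By (2), $|v_A-\sqrt{Q(A)}|\le2H_n$. Since $P=Q$, it follows that $|u_A-v_A|\le3H_n\le u_A/2$. Using $\log x\le x-1$ and $\sum u_A^2=\sum v_A^2=1$, we get

$$\hat I_n(T)\le\sum_A\frac{(u_A^2-v_A^2)^2}{v_A^2}=\sum_A(u_A-v_A)^2\Big(1+\frac{u_A}{v_A}\Big)^2\le81kH_n^2\le1296\,k\,n^{-2/3}.$$

On the other hand, (4) and (6) give

$$\phi_n(k)-\phi_n(1)\ge\frac{\phi_n(k)^2-\phi_n(1)^2}{2\phi_n^*}=\frac{576(k-1)c_n}{nb_n^2\phi_n^*}\ge\frac{288}{C}\,k\,n^{-2/3}\log n.$$

Beyond a nonrandom $n$ that does not depend on $k$, this exceeds $\hat I_n(T)$. The one-leaf tree has empirical information zero, so it is then the unique maximizer of $\tilde I_n$. This proves the first claim. The second follows because $\hat I_n(\hat T^n)\le L_n\le\log n$ always. $\square$

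## VII. Concluding Comments

The smallest penalty $\phi_n(1)$ already dominates the estimation error of every pruned tree. The growth of the penalty with the tree size is needed only in Theorem 4.

The argument also covers a wider range of unpruned trees. If $nb_n/\log^3n\to\infty$, the first bound in (7) is summable for each $\epsilon>0$, so $\Delta_n\to0$ almost surely. Suppose also that $b_n\to0$ and that the coordinates have no atoms. Then Lemma 4 and the inequality $\hat I_n(T^{full})\le I(X;Y)+\Delta_n$ show that $\hat I_n(T^{full})$ is strongly consistent. This allows $b_n\approx n^{-l}$ for every $l\in(0,1)$, compared with $l\in(0,1/3)$ in [1, Sec. IX].

## Appendix: Lower Semicontinuity of the Divergence

For completeness we recall the standard proof. For probability measures $\mu,\nu$ on $\mathbb R^d$, put $J(f)=\int f\,d\mu-\int e^f\,d\nu+1$. For bounded continuous $f$, this is a weakly continuous function of $(\mu,\nu)$. It therefore suffices to show that $D(\mu\|\nu)=\sup J(f)$ over such $f$, which is the form of the Donsker–Varadhan formula used in [15].

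The supremum is unchanged if bounded measurable $f$ are allowed, since each is an $L^1(\mu+\nu)$ limit of continuous functions with the same bound. If $\nu(S)=0<\mu(S)$ for some set $S$, then $J(M\mathbb 1_S)\to\infty$ as $M\to\infty$. Otherwise let $g=d\mu/d\nu$. Maximizing the integrand pointwise gives

$$J(f)=\int(gf-e^f+1)\,d\nu\le\int(g\log g-g+1)\,d\nu=D(\mu\|\nu).$$

Take $f$ to be $\log g$ truncated to $[-M,M]$. The left integrand is then nonnegative and increases to the right integrand as $M\to\infty$. Monotone convergence completes the proof. $\square$
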